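# Learning Spin Glasses at Any Temperature from Samples with Unknown Flip Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models are often fitted to data in which each spin is recorded with its own error rate. Existing guarantees for such data require the rates to be known or very small, or the graph to be tree-like. Even with known rates, the available sample bound for the Sherrington–Kirkpatrick model on $n$ spins is exponential in $\sqrt n$. In this paper, I give a polynomial-time algorithm that recovers all couplings, fields and flip probabilities of this model at every fixed temperature. The flip probabilities may be unknown, unequal and arbitrary, provided that they are bounded away from $1/2$. The same holds for spin glasses on every graph whose degrees are comparable and at least $C\log^2 n$, with no condition on cycles or connectivity. Both results follow from a deterministic theorem for Ising models with diffuse interactions. The algorithm debiases the data with estimated rates and then re-estimates each rate under a tilt that makes the corresponding spin nearly deterministic. I show that each round halves the error bound, without assuming correlation decay or rapid mixing.

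## 1 Introduction

Ising models can be learned efficiently from clean samples when the graph has bounded degree (Bresler, 2015), when the couplings have bounded $\ell_1$ width (Klivans and Meka, 2017), and when the couplings are dense and random (Gaitonde and Mossel, 2023; Chandrasekaran and Klivans, 2024). Recorded spins, however, are often wrong, and the error rates are seldom known. Such errors destroy the conditional independence on which these algorithms rely, and they can make the model unidentifiable (Bresler et al., 2008). It is therefore natural to ask whether a densely connected Ising model can be learned efficiently when each spin is flipped with its own unknown probability.

In this paper, I show that it can, provided that the influence on each spin is spread over many neighbors and the local fields are not too large. These conditions hold for the Sherrington–Kirkpatrick (SK) model at every fixed temperature.

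The method rests on an asymmetry between two sources of error. When the local field at a spin is large, the spin is almost determined, so nearly all variation in its recorded value comes from its own flips. Errors in the neighbors' rates affect only the exponentially small remainder. I construct surrogates that tilt the distribution toward such fields. A tilt of size $t$ amplifies the neighbors' errors by $O(t^2)$, while it shrinks their effect on the spin's own rate by $e^{-ct}$. This yields a contraction.

Section 2 describes the SK model and the obstacles it presents. Section 3 states the assumptions and estimates the rates to moderate accuracy. Section 4 extends the method to arbitrary accuracy and gives the main theorem. Section 5 applies the theorem to spin glasses, and Section 6 concludes. All proofs are in the Appendix.

**Related Literature.** The closest work on noisy samples is Goel et al. (2019). They learn Ising models of width $\lambda$ from flipped samples with a sample bound of order $e^{O(\lambda)}\log n$. They need the flip rates to be known, and they remark that it is unclear how to estimate them. Katiyar et al. (2020) allow unknown and unequal rates on trees, which they recover up to exchanging leaves with their neighbors. Bresler et al. (2008) handle sufficiently weak noise on graphs of bounded degree. Anandkumar and Valluvan (2013) treat latent variables on locally tree-like graphs under correlation decay.

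A second literature studies spin glasses with clean samples. Gaitonde and Mossel (2023) learn the SK model at high temperature, and Chandrasekaran and Klivans (2024) do so at every fixed temperature. The latter paper controls the tails of a single local field, and Section 5 uses a version of that idea for sets of spins. The score variance bound behind Lemma 2(c) is in the spirit of Chatterjee (2007).

Finally, I use several ideas from work on measurement error and regression. Reading a noise rate from nearly deterministic examples is standard for label noise (Scott et al., 2013; Liu and Tao, 2016). Here the covariates are also corrupted at unknown rates. My surrogates are corrected scores (Stefanski, 1989) built from products of debiased measurements. Goel et al. (2019) use such products with known rates, and Nakamura (2025) uses them for two annotators with estimated rates. The analysis of the gradient steps follows the monotonicity argument of Kakade et al. (2011).

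**Contribution of this paper.** First, I give what is, to my knowledge, the first polynomial-time algorithm for dense Ising models under unknown flip rates. For the SK model, I am not aware of an earlier polynomial bound even when constant flip rates are known. Second, the guarantee is deterministic: it covers every model that satisfies a few norm and moment conditions, and every vector of rates. Third, the cost is polynomial in the inverse accuracy $1/\varepsilon$. Using nearly deterministic examples alone would require a Gaussian-tailed field to reach $\log(1/\varepsilon)$, an event of probability $e^{-\Theta(\log^2(1/\varepsilon))}$.

## 2 Motivating Example: The SK Model with Faulty Sensors

An Ising model on $\{-1,1\}^n$ has the distribution
$$P(x)\propto\exp\big(\tfrac12x^\top\Theta x+h^\top x\big),$$
where $\Theta=(\theta_{uv})$ is symmetric with zero diagonal. The local field at $v$ is $L_v=h_v+\sum_u\theta_{uv}X_u$, and $\mathbb E[X_v\mid X_{-v}]=\tanh L_v$. In the SK model, the couplings are independent $N(0,\beta^2/n)$ variables.

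Suppose that a sensor reports $Y_u=-X_u$ with unknown probability $(1-\mu_u)/2$, and reports $Y_u=X_u$ otherwise. Three difficulties arise. The pairwise moments $\mathbb E[Y_uY_v]=\mu_u\mu_v\mathbb E[X_uX_v]$ confound weak couplings with unreliable sensors. The graph is complete and has width of order $\sqrt n$, so there are no small separators and bounds in terms of width are exponential. Lastly, for large $\beta$ one cannot rely on mixing or on a bounded covariance matrix. Reweighting the samples may then move the distribution to rare configurations on which an earlier fit is inaccurate. For this reason, the method below fits each local field under the tilt that the fitted field itself defines.

## 3 The Proposed Methodology at Moderate Accuracy

### 3.1 Assumptions, quantity of interest, and approximate identification

The learner sees independent copies of $Y$ and seeks $(\Theta,h,\mu)$. It knows parameters $K,R,\Lambda\ge1$ for which the following hold.

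**Assumption 1 (Unknown Flips).** $Y_u=\xi_uX_u$, where the signs $\xi_u$ are independent of each other and of $X$, and $\mu_u=\mathbb E\xi_u\in[1/K,1]$.

**Assumption 2 (Diffuse Interactions).** $\|\Theta\|_{\rm op}\le K$, and for every $v$,
$$|h_v|\le K,\qquad \sum_u\theta_{uv}^2\ge 1/K,\qquad \max_u\theta_{uv}^2\le1/\Lambda .$$

**Assumption 3 (Moderate Local Fields).** For every $v$,
$$\mathbb E\exp(L_v^2/K)\le e^{R^2},\qquad \mathbb E\exp\Big(\Lambda\sum_u\theta_{uv}^2|L_u|\Big)\le e^{K\Lambda}.$$

Thus $R$ is the scale of the largest local field, and $\Lambda$ is an effective degree. The last inequality says that the neighbors of $v$ are very rarely frozen all at once.

I will require $\Lambda\ge C_0R^2$, and some lower bound on $\Lambda$ is necessary. Two spins with $h=0$ and $\theta_{12}\in[1/2,1]$ satisfy Assumptions 2 and 3 with $K=4$ and $R=\Lambda=1$. Yet the law of $Y$ depends only on $\mu_1\mu_2\tanh\theta_{12}$.

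Throughout, $C$ and $c$ are positive constants that depend only on $K$ and may change between occurrences. Vector norms are Euclidean. "Cost" counts both samples and running time. "With high probability" means that any failure probability $\gamma$ is attainable at an extra cost factor polynomial in $\log(1/\gamma)$. I fix a vertex $v$ and write $L=L_v$ and $\theta_u=\theta_{uv}$. Sums over $u$ exclude $v$.

The first step needs no knowledge of the other rates.

**Proposition 1 (Approximate Identification).** *For every $\delta_0\in(0,1)$ there are $k$ and $C'$, depending only on $K$ and $\delta_0$, such that if $\Lambda\ge C'R^2$, then*
$$(1-\delta_0/2)\,\mu_v\ \le\ \sup_{\deg p\le k}\frac{\mathbb E[Y_v\,p(Y_{-v})]}{\mathbb E|p(Y_{-v})|}\ \le\ \mu_v .$$
*Consequently, a linear program of cost $n^{C'}$ estimates $\mu_v$ within $\delta_0$ with high probability.*

The proof is in Appendix S1.3.

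### 3.2 Estimation with tilted surrogates

Suppose that $\hat\mu\in[1/K,1]^n$ satisfies $\|\hat\mu-\mu\|_\infty\le\delta\le1/(2K)$. For $u\ne v$, define
$$\hat X_u=Y_u/\hat\mu_u,\qquad \pi_u=\mu_u/\hat\mu_u\in[\tfrac12,\tfrac32],\qquad \tilde X_u=\mathbb E[\hat X_u\mid X]=\pi_uX_u .$$
Let $z_w(x)=w_0+\sum_uw_ux_u$. The vector $w^*=(h_v,(\theta_u/\pi_u)_u)$ satisfies $z_{w^*}(\tilde X)=L$. Let $\hat\Sigma$ estimate the second-moment matrix of $(1,\hat X)$ within $1/(9K^2)$ in operator norm. I search over the convex set
$$\mathcal W=\big\{w:\ \|w\|\le3K,\ \ |w_u|\le2/\sqrt\Lambda\ \text{ for }u\ne0,\ \ w^\top\hat\Sigma w\le3K^4R^2\big\}.$$
This set contains $w^*$, because $\mathbb Ez_{w^*}(\hat X)^2\le\mathbb EL^2+K^4\le2K^4R^2$.

The *surrogate* $\Phi^\sharp$ of a function $\Phi$ on $\{-1,1\}^{n-1}$ is its multilinear extension evaluated at $\hat X$. It is unbiased for $\Phi(X_{-v})$ when $\hat\mu=\mu$. I apply this construction to the weights
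$$\Omega_s(z)=e^{sz}\,\mathbb E\,e^{-\kappa(z-U)^2/2},\qquad |s|\le A/2 .$$
Here $A\ge2$, the variable $U$ has density $\frac A2e^{-A|y|}$, and $\kappa\in(0,1]$ is a small constant fixed in the proof of the next lemma.

**Lemma 1 (Accuracy of Surrogates).** *Suppose $\Lambda\ge16A^2$ and $\delta A^2\le1$. Let $w\in\mathcal W$ and $Z=z_w(\tilde X)$. For an affine function $g(x)=g_0+\sum_ug_ux_u$, put $\|g\|^2=\sum_{u\neq0}g_u^2$. Then, pointwise,*
$$\Big|\mathbb E\big[(\Omega_s(z_w)g)^\sharp\mid X_{-v}\big]-\Omega_s(Z)g(\tilde X)\Big|\le C\delta A^2\,\Omega_s(Z)\big(|g(\tilde X)|+\|g\|\big).$$
*Moreover, $\Omega_s(z_w)^\sharp$ and $(\Omega_s(z_w)x_u)^\sharp$ are at most $e^{CA^2}$ in absolute value. They can be computed within $\eta$ in time polynomial in $n$, $e^{A^2}$ and $1/\eta$.*

The proof is in Appendix S1.1.

Call $Z=\zeta_0+\sum_u\zeta_uX_u$ *admissible* if $\sum_{u}\zeta_u^2\le25K^2$, $|\zeta_u|\le3/\sqrt\Lambda$ for every spin $u$, and $\mathbb EZ^2\le4K^4R^2$. Both $L$ and $z_w(\tilde X)$, for $w\in\mathcal W$, are admissible. Given such a $Z$, write
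$$D=L-Z=d_0+\sum_ud_uX_u,\qquad m(s)=\mathbb E\Omega_s(Z),\qquad F=\log m,$$
and let $d=(d_u)_{u\neq 0}$. Let $\mathbb E_s$ denote expectation under $\nu_s=\Omega_s(Z)P/m(s)$. Then $F'(s)=\mathbb E_sZ$ and $F''(s)=\operatorname{Var}_sZ$. Finally, define
$$\partial_uf=\tfrac12\big(f|_{x_u=1}-f|_{x_u=-1}\big),\qquad H_u=\partial_u\log\nu_s,\qquad \gamma_u^s=\mathbb E_se^{-2|L_u|}.$$

**Lemma 2 (Geometry of Tilted Measures).** *There are constants $C_1,c_1>0$ such that the following hold whenever $\Lambda\ge C_1(R^2+A^2)$, $Z$ is admissible and $|s|\le A/2$.*

*(a) $|F(s)|$ and every $\mathbb E_sL_u^2$, including $u=v$, are at most $C(R^2+s^2)$. In particular, $\gamma_u^0\ge e^{-CR}$.*

*(b) There is a set $\mathcal U_s$ such that $\sum_{u\notin\mathcal U_s}\theta_u^2\le1/(4K)$ and $\gamma_u^s\ge c$ on $\mathcal U_s$.*

*(c) $|H_u-L_u|\le1$, and for every vector $a$ and function $f$,*
$$\Big|\mathbb E_s\sum_ua_u\operatorname{sech}^2(H_u)\,\partial_uf\Big|\le C\|a\|\,(\mathbb E_sf^2)^{1/2}.$$

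*(d) $\sum_u(\gamma_u^sd_u)^2\le C\,\mathbb E_s\min(D^2,1)$.*

*(e) If $\mathbb E_s\min(D^2,1)\le c_1$ for one $s$, then $F''\ge c$ on all of $[-A/2,A/2]$.*

The proof is in Appendix S1.2. Part (e) guarantees that tilting moves the fitted field, whatever the temperature.

For a candidate $b$ for $\mu_v$, define the residual
$$\rho_b(z)=(Y_v-b\tanh z)\cosh^2z=\tfrac14\big[(Y_v-b)e^{2z}+2Y_v+(Y_v+b)e^{-2z}\big].\tag{1}$$
The product $\Omega_s\rho_b$ is a combination of $\Omega_{s-2}$, $\Omega_s$ and $\Omega_{s+2}$, so Lemma 1 applies to it. Let $\hat m(s)$ be an estimate of $\mathbb E[\Omega_s(z_w)^\sharp]$. Every expectation used by the algorithm is estimated from fresh samples.

Let $t$ be a large constant multiple of $\log(1/\delta)$, and let $A=2t+4$. One round of refinement at $v$ proceeds as follows.

1. For each $b$ in a grid of $[1/K,1]$ with mesh $e^{-C(R^2+A^2)}$, run projected gradient ascent on $\mathcal W$ along
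$$G(w)=\sum_{s\in\{t,-t\}}\frac{\mathbb E\big[(\Omega_s(z_w)\,\rho_b(z_w)\,(1,x))^\sharp\big]}{\hat m(s)}.$$
2. For every iterate $w$ and for $s=\pm(t+2)$, estimate $|\mathbb E[Y_v\Omega_s(z_w)^\sharp]|\,/\,\mathbb E[\Omega_s(z_w)^\sharp]$ within $\delta/4$.
3. Return the largest of these ratios, clipped to $[1/K,1]$.

**Proposition 2 (Coarse Contraction).** *There is $\delta_0=\delta_0(K)>0$ such that the following holds if $\delta\le\delta_0$ and $\Lambda\ge C(R^2+\log^2(1/\delta))$. With high probability, the procedure estimates $\mu_v$ within $\delta/2$. Its cost is at most $\big(n\,e^{R^2+\log^2(1/\delta)}\big)^C$.*

The proof is in Appendix S1.4.

## 4 Extension: The Proposed Methodology at Arbitrary Accuracy

### 4.1 Joint estimation of the field and the flip rate

Proposition 2 is affordable down to $\delta=e^{-O(R)}$. Below that level, I hold the tilt fixed and estimate $w$ and $b$ jointly. Let $t$ be a large constant multiple of $R$, let $A=80t$, and put $\chi(z)=\sinh z\cosh z$. One round at $v$ proceeds as follows.

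1. Run projected gradient ascent on $\mathcal W\times[\hat\mu_v-\delta,\hat\mu_v+\delta]$ along
$$G(w,b)=\sum_{s\in\{0,t,-t\}}\frac{\mathbb E\big[\big(\Omega_s(z_w)\,\rho_b(z_w)\,(\hat\mu_v(1,x),\ \chi(z_w))\big)^\sharp\big]}{\hat m(s)}.$$
2. Return the average $(\bar w,\bar b)$ of the iterates, with $\bar b$ clipped to $[1/K,1]$.

The three tilts play different roles. The fit at $s=0$ determines the couplings up to an error proportional to $|b-\mu_v|$. At one of $s=\pm t$, an error in $b$ changes the apparent slope of the field by an exponentially larger amount. These two slopes can agree only when $b$ is very close to $\mu_v$.

### 4.2 Guarantees

**Proposition 3 (Fine Contraction).** *There is $C_2=C_2(K)$ such that the following holds if $\delta\le e^{-C_2R}$ and $\Lambda\ge C_2R^2$. With high probability, $|\bar b-\mu_v|\le\delta/2$, and every coordinate of $\bar w$ is within $\sqrt n\,e^{C_2R}\delta$ of the corresponding coordinate of $(h_v,\theta)$. The cost is at most $(ne^{R^2}/\delta)^C$.*

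The proof is in Appendix S1.5. Combining the three propositions gives the main result.

**Theorem 1 (Learning under Unknown Flip Rates).** *For every $K$ there is $C_0$ such that the following holds under Assumptions 1–3 with $\Lambda\ge C_0R^2$. For every $\varepsilon\in(0,1)$, an algorithm with cost $(ne^{R^2}/\varepsilon)^{C_0}$ estimates every entry of $\Theta$, $h$ and $\mu$ within $\varepsilon$, with high probability.*

The proof is in Appendix S1.6. In particular, the parameters are identified within this class.

## 5 Application to Spin Glasses

Fix $\beta>0$ and $K_0\ge1$. Take any graph on $n$ vertices with all degrees in $[\bar d,K_0\bar d]$, and any fixed fields with $|h_v|\le K_0$. On each edge set $\theta_{uv}=\beta g_{uv}/\sqrt{\bar d}$, where the $g_{uv}$ are either independent standard Gaussians or independent uniform signs. The complete graph with Gaussian couplings gives the SK model.

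**Theorem 2 (Spin Glasses at Any Temperature).** *There is $C=C(\beta,K_0)$ such that the following holds if $\bar d\ge C\log^2n$ in the Gaussian case, or $\bar d\ge C\log n$ in the case of signs. With probability at least $1-C/n$ over the couplings, for every $\mu\in[1/K_0,1]^n$, an algorithm with cost $(n/\varepsilon)^C$ estimates every entry of $\Theta$, $h$ and $\mu$ within $\varepsilon$, with high probability. The algorithm knows neither the graph nor $\mu$.*

The proof is in Appendix S1.7. Replacing $\varepsilon$ by $\varepsilon/n^2$ learns the law of the clean spins within total variation distance $O(\varepsilon)$. In the case of signs, taking $\varepsilon<\beta/(2\sqrt n)$ recovers the graph and every sign exactly.

## 6 Conclusion

In this paper, I show that unknown flip rates do not prevent efficient learning of Ising models with diffuse interactions. The rates are estimated from the noisy samples alone, and the guarantee covers the SK model at every fixed temperature.

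Three limitations remain. The exponent of the polynomial depends on the temperature and on the bound on the noise, and I have not optimized it. The flips are symmetric, whereas unequal false positive and false negative rates would require reaching both tails of each field. Finally, the theorem does not cover spin glasses of constant degree at low temperature, where the requirement $\Lambda\ge C_0R^2$ can fail.

# Appendix

## S1 Theoretical Results

No constant $C$ or $c$ below depends on $A$, $t$, $s$, $\delta$, $R$ or $\Lambda$. I use the following properties of the weights, for real $z,y$ and $|s|\le A/2$:
$$\tfrac12e^{sz-\kappa z^2/2}\le\Omega_s(z)\le2e^{s^2/2\kappa},\qquad|\Omega_s(z+iy)|\le\Omega_s(z)e^{\kappa y^2/2},\tag{S1}$$
$$|(\log\Omega_s)'|\le2A,\qquad-\kappa\le(\log\Omega_s)''\le0.\tag{S2}$$

The lower bound in (S1) follows from the symmetry of $U$ and $\mathbb EU^2=2/A^2$. The upper bound follows by completing the square and using $\mathbb Ee^{sU}\le4/3$. The complex bound holds for each Gaussian in the mixture. For (S2), the Laplace density has an $A$-Lipschitz logarithm, convolution preserves log-concavity, and $\log\Omega_0(z)+\kappa z^2/2$ is a log-Laplace transform and hence convex.

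### S1.1 Proof of Lemma 1 (Accuracy of Surrogates)

**Step 1: A signed product measure.** Fix $X_{-v}$ and let $p_u=(1-\pi_u)/2$, so that $|p_u|\le K\delta/2\le1/4$. Let $\tau$ be the signed product measure that gives $x_u=X_u$ weight $1-p_u$ and $x_u=-X_u$ weight $p_u$. Its mean is $\tilde X$. By multilinearity and the independence of the flips, $\mathbb E[\Phi^\sharp\mid X_{-v}]=\int\Phi\,d\tau$.

Put $y(x)=z_w(x)-Z$, and for complex $\lambda$ define
$$M(\lambda)=\int e^{\lambda y}d\tau=\prod_uM_u,\qquad N(\lambda)=\int\big(g-g(\tilde X)\big)e^{\lambda y}d\tau=\sum_ug_uN_u\prod_{u'\ne u}M_{u'}.$$
With $\alpha_u=\lambda w_uX_u$, the factors are
$$M_u=(1-p_u)e^{2p_u\alpha_u}+p_ue^{-2(1-p_u)\alpha_u},\qquad N_u=2p_u(1-p_u)X_u\big(e^{2p_u\alpha_u}-e^{-2(1-p_u)\alpha_u}\big).$$
The linear terms of $M_u$ cancel. Hence $|M_u-1|\le C\delta|\alpha_u|^2e^{3|\alpha_u|}$ and $|N_u|\le C\delta|\alpha_u|e^{3|\alpha_u|}$.

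Let $r\ge1$ and $|\lambda|\le2A+r$. Then $|\lambda|\le3Ar$. Since $2A|w_u|\le1$, we also have $e^{3|\alpha_u|}\le e^{3+3r|w_u|}\le Ce^{r^2w_u^2}$. Using $\delta A^2\le1$ gives $|M_u|\le e^{Cr^2w_u^2}$. A telescoping sum for $M$, Cauchy–Schwarz for $N$, and $\|w\|\le3K$ now give
$$|M(\lambda)-1|\le\delta A^2e^{C_3r^2},\qquad|N(\lambda)|\le\delta A^2\|g\|e^{C_3r^2},\tag{S3}$$
where $C_3$ depends on $K$ but not on $\kappa$.

**Step 2: Taylor expansion.** Let $s_0=(\log\Omega_s)'(Z)$, so that $|s_0|\le2A$. Expand the entire function
$$\varphi(y)=\Omega_s(Z+y)e^{-s_0y}=\sum_{j\ge0}\varphi_jy^j .$$
Log-concavity and (S1) give $|\varphi(y)|\le\Omega_s(Z)e^{\kappa|y|^2/2}$ on $\mathbb C$. Cauchy's estimate at radius $\sqrt{j/\kappa}$ then gives $|\varphi_j|\le\Omega_s(Z)(e\kappa/j)^{j/2}$ for $j\ge1$. Also $\varphi_0=\Omega_s(Z)$.

The difference to be bounded equals
$$\sum_{j\ge0}\varphi_j\Big[g(\tilde X)\,(M-1)^{(j)}(s_0)+N^{(j)}(s_0)\Big].$$
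Apply (S3) with $r=1$ for $j=0$, and Cauchy's estimate with $r=\sqrt j$ for $j\ge1$. The sum is at most
$$\delta A^2\,\Omega_s(Z)\big(|g(\tilde X)|+\|g\|\big)\Big[e^{C_3}+\sum_{j\ge1}\frac{j!}{j^j}(e\kappa)^{j/2}e^{C_3j}\Big]$$
in absolute value. I fix $\kappa=\min\{e^{-2C_3-1}/4,\ 1/(18K^4)\}$, which makes the bracket a constant.

**Step 3: Boundedness and computation.** The Fourier transform of $\Omega_s$ at frequency $\omega$ is explicit, and its modulus is at most $Ce^{(s^2-\omega^2)/2\kappa}$. Furthermore,
$$(e^{i\omega z_w})^\sharp=e^{i\omega w_0}\prod_u\big(\cos\omega w_u+i\hat X_u\sin\omega w_u\big)$$
has modulus at most $e^{9K^4\omega^2/2}\le e^{\omega^2/4\kappa}$. Multiplying the function by $x_u$ replaces one factor by a factor of modulus at most $K$. Fourier inversion gives the stated bound. Truncating and discretizing this one-dimensional integral gives the algorithm. $\square$

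### S1.2 Proof of Lemma 2 (Geometry of Tilted Measures)

**(a)** Chebyshev's inequality gives $P(|Z|\le3K^2R)\ge1/2$. By (S1), both $|F(s)|$ and $\log\max(d\nu_s/dP)$ are therefore at most $C(R^2+s^2)$. For any function $f$, Jensen's inequality gives
$$\mathbb E_sf\le\log\mathbb E_se^f\le\log\mathbb Ee^f+C(R^2+s^2).\tag{S4}$$
Take $f=L_u^2/K$ for the second claim. The last claim follows from $\gamma_u^s\ge e^{-2\mathbb E_s|L_u|}$.

**(b)** Take $f=\Lambda\sum_u\theta_u^2|L_u|$ in (S4). For large $C_1$, this gives $\sum_u\theta_u^2\,\mathbb E_s|L_u|\le2K$. By Markov's inequality, the set $\mathcal U_s=\{u:\mathbb E_s|L_u|\le8K^2\}$ has the stated properties.

**(c)** We have $H_u=L_u+\partial_u\log\Omega_s(Z)$. By (S2), $|H_u-L_u|\le6A/\sqrt\Lambda\le1$. For $u\ne u'$, (S2) also shows that $J_{uu'}=\partial_uH_{u'}$ satisfies $|J_{uu'}-\theta_{uu'}|\le|\zeta_u\zeta_{u'}|$.

Let $\sigma_u=X_u-\tanh H_u$. Conditioning on all spins except $X_u$ gives
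$$\mathbb E_s[\sigma_uf]=\mathbb E_s[\operatorname{sech}^2(H_u)\,\partial_uf].\tag{S5}$$
Thus $\mathbb E_s\sigma_u^2\le1$. For $u\ne u'$, (S5) and $|\tanh''|\le1$ give
$$\Big|\mathbb E_s[\sigma_u\sigma_{u'}]+\mathbb E_s\big[J_{uu'}\operatorname{sech}^2(H_u)\operatorname{sech}^2(H_{u'})\big]\Big|\le C\,\mathbb E_sJ_{uu'}^2 .$$
The vector $(a_u\operatorname{sech}^2H_u)_u$ has norm at most $\|a\|$ at every configuration. Hence
$$\mathbb E_s\Big(\sum_ua_u\sigma_u\Big)^2\le(1+\|\Theta\|_{\rm op})\|a\|^2+\Big(\sum_u|a_u\zeta_u|\Big)^2+C\sum_{u,u'}|a_ua_{u'}|\big(\theta_{uu'}^2+\zeta_u^2\zeta_{u'}^2\big).$$
The last matrix is symmetric with bounded row sums, so the right side is at most $C\|a\|^2$. The claim follows from (S5) and Cauchy–Schwarz.

**(d)** Write $E=\mathbb E_s\min(D^2,1)\le1$. Note that $\|d\|\le6K$ and $|d_u|\le4/\sqrt\Lambda\le1/2$. Also,
$$\partial_u\sin D=\cos(D-d_uX_u)\sin d_u,$$
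and the cosine is at least $1/2$ when $|D|\le1/2$.

For a nonnegative unit vector $a$, apply (c) to $f=\sin D$ and the vector $(a_u\operatorname{sgn}d_u)_u$. This gives
$$\sum_ua_u|\sin d_u|\Big(\tfrac12\mathbb E_s\operatorname{sech}^2H_u-2\nu_s(|D|>\tfrac12)\Big)\le C\sqrt E .$$
Now $\nu_s(|D|>1/2)\le4E\le4\sqrt E$, $\mathbb E_s\operatorname{sech}^2H_u\ge e^{-2}\gamma_u^s$, and $|\sin d_u|\ge|d_u|/2$. Therefore $\sum_ua_u\gamma_u^s|d_u|\le C\sqrt E$. Maximize over $a$.

**(e)** Let $s'$ be any point of the interval, and put $\mathcal U=\mathcal U_s\cap\mathcal U_{s'}$. Part (b) gives $\sum_{\mathcal U}\theta_u^2\ge1/(2K)$, and part (d) gives $\sum_{\mathcal U}d_u^2\le Cc_1$. Since $\zeta_u=\theta_u-d_u$, a small $c_1$ ensures that $\sum_u\gamma_u^{s'}\zeta_u^2\ge c$. Apply (c) at $s'$ with $a_u=\zeta_u$ and $f=Z-\mathbb E_{s'}Z$. This yields $\operatorname{Var}_{s'}Z\ge c$. $\square$

### S1.3 Proof of Proposition 1 (Approximate Identification)

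Given $X_{-v}$, the variables $Y_v$ and $Y_{-v}$ are independent, and $Y_v$ has mean $\mu_v\tanh L$. Hence $\mathbb E[Y_vp]=\mu_v\mathbb E[p\tanh L]$, which proves the upper bound.

**Step 1: The field has a Gaussian lower tail.** I claim that
$$P(|L|\ge x)\ge e^{-C_4x^2}\qquad\text{if }x\ge1\text{ and }\Lambda\ge C(R^2+x^2).\tag{S6}$$
We may assume $P(|L|\ge x)<1/2$. Take $Z=L$, let $s$ be a large constant multiple of $x$, and let $A=2s$. By (S1), $m(0)\ge e^{-x^2/2}/4$. Lemma 2(e) applies because $D=0$, so
$$\max\{m(s),m(-s)\}\ge m(0)e^{cs^2}\ge2e^{sx}.$$
Since $\Omega_0\le1$, the event $|L|<x$ contributes at most $e^{sx}$ to either expectation. By (S1), $2e^{s^2/2\kappa}P(|L|\ge x)\ge1$, which proves (S6).

**Step 2: A good polynomial.** Let $S=h_v+\sum_u\theta_uY_u/\mu_u=L+N$, and take $p=S^k$ with $k$ odd. Choose $t_0\ge1$ with $2e^{-2t_0}\le\delta_0/4$. If $L\operatorname{sgn}S<t_0$, then $|S|\le t_0+|N|$. Therefore
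$$\mathbb E[S^k\tanh L]\ge(1-\delta_0/4)\,\mathbb E|S|^k-2\,\mathbb E(t_0+|N|)^k.\tag{S7}$$

Given $X$, the noise $N$ is a sum of independent centered terms bounded by $2K/\sqrt\Lambda$. Its variance $\sigma^2=\sum_u\theta_u^2(\mu_u^{-2}-1)\le K^4$ does not depend on $X$.

Let $\phi_j(y)=\mathbb E(y+\sigma\mathsf G)_+^j$ for $y>0$ and a standard Gaussian $\mathsf G$. Gaussian integration by parts gives $\phi_{k+1}=y\phi_k+\sigma^2k\phi_{k-1}$. Together with $\phi_k^2\le\phi_{k+1}\phi_{k-1}$, this gives $\phi_k/\phi_{k-1}\le y+\sigma\sqrt k$. Hence
$$(\log\phi_k)'(y)=k\phi_{k-1}/\phi_k\ge\sqrt k/(1+K^2)\qquad\text{for }0<y\le\sqrt k .$$

Choose $\eta\in(0,1)$ with $C_4\eta\le1/(4+4K^2)$. Put $x=\eta\sqrt k$, with $k$ large enough that $x\ge2t_0$. By (S6),
$$P(|L|\ge x)\,\phi_k(x)\ge e^{\eta k/(4+4K^2)}\phi_k(t_0),\qquad\phi_k(t_0)\ge\tfrac12 .$$

For fixed $k$ and sufficiently large $\Lambda$, the central limit theorem gives
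$$\mathbb E[(t_0+|N|)^k\mid X]\le3\phi_k(t_0),\qquad\mathbb E[(x\pm N)_+^k\mid X]\ge\phi_k(x)/2.$$
These bounds are uniform over models and over $X$, because the summands are uniformly small and $N$ is uniformly subgaussian. It follows that $\mathbb E|S|^k\ge P(|L|\ge x)\phi_k(x)/2$.

Choose $k$ so large that $\mathbb E|S|^k\ge1$ and $\mathbb E(t_0+|N|)^k\le(\delta_0/8)\mathbb E|S|^k$, and then choose $C'$. Now (S7) proves the lower bound.

**Step 3: The linear program.** The coefficients of $S^k/\mathbb E|S|^k$ have $\ell_1$ norm at most $(2K^2n)^k$. Consider all multilinear polynomials of degree at most $k$ that satisfy this bound. By Hoeffding's inequality and a net, polynomially many samples estimate $\mathbb E[Y_vp]$ and $\mathbb E|p|$ within $\delta_0/8$, uniformly over this class.

Maximize the empirical mean of $Y_vp$ over the class, subject to the empirical mean of $|p|$ being at most one. The optimal value lies between $(\mu_v-5\delta_0/8)/(1+\delta_0/8)$ and $\mu_v+\delta_0/4$. It is therefore within $\delta_0$ of $\mu_v$. $\square$

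### S1.4 Proof of Proposition 2 (Coarse Contraction)

Steps 1 and 2 are also used for Proposition 3.

**Step 1: The residual.** Put $\Delta=\mu_v-b$ and $\psi=\Delta\chi(Z)$. The mean of $\rho_b(Z)$ given $X_{-v}$ is
$$r=\mu_vr_0+\psi,\qquad r_0=(\tanh L-\tanh Z)\cosh^2Z=\sinh D\,\frac{\cosh Z}{\cosh L}.$$
The last ratio lies in $[e^{-|D|},e^{|D|}]$. Thus $q=r_0D$ is nonnegative, and
$$|r_0|\ge0.4\min(|D|,1),\qquad|r_0-D|\le CD^2\ \text{ if }|D|\le1.\tag{S8}$$
In particular, $(1+|r_0|)(1+|D|)\le C(1+q)$.

Inside the expectations, $Y_v$ may be replaced by $\bar y=\mu_v\tanh L$. For $b\in[0,2]$, the coefficients in (1) satisfy
$$|\bar y\mp b|e^{\pm2Z}\le|\bar y-b\tanh Z|e^{\pm2Z}+b(1\mp\tanh Z)e^{\pm2Z}\le4|r|+4 .$$
Apply Lemma 1 to the three terms of (1). For $|s|+2\le A/2$ and affine $g$, this gives
$$\Big|\frac{\mathbb E[(\Omega_s(z_w)\rho_b(z_w)g)^\sharp]}{m(s)}-\mathbb E_s[r\,g(\tilde X)]\Big|\le C\delta A^2\,\mathbb E_s\big[(1+|r|)(|g(\tilde X)|+\|g\|)\big].\tag{S9}$$
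For $g=z_{w^*-w}$, we have $g(\tilde X)=D$ and $\|g\|\le2\|d\|\le12K$.

**Step 2: The gradient steps.** When $\delta A^2$ is a sufficiently small constant, Lemma 1 gives
$$W_s:=\mathbb E[\Omega_s(z_w)^\sharp\mid X_{-v}]\in\big[\tfrac34\Omega_s(Z),\ \tfrac54\Omega_s(Z)\big].\tag{S10}$$
Since $m(s)\ge e^{-C(R^2+A^2)}$, we can ensure that $\hat m(s)\in[m(s)/2,2m(s)]$. Then $\|G\|\le G_{\max}=\sqrt n\,e^{C(R^2+A^2)}$.

Projected gradient ascent on a convex set of diameter $C$, along arbitrary vectors $G_j$ of norm at most $G_{\max}$ and with step size $1/(G_{\max}\sqrt T)$, satisfies
$$\frac1T\sum_{j=1}^T\langle G_j,\vartheta^*-\vartheta_j\rangle\le\frac{CG_{\max}}{\sqrt T}$$
for every feasible $\vartheta^*$ (Zinkevich, 2003). Choose $T$, the sample sizes and the numerical precision so that the left side is at most $\delta^2$ for the exact vectors $G$. By Hoeffding's inequality, the cost is polynomial in $n$, $e^{R^2+A^2}$ and $1/\delta$.

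**Step 3: One iterate fits.** Consider the grid point $b$ nearest to $\mu_v$. By (S1) and Lemma 2(a),
$$\mathbb E_s[(1+|D|)\cosh^2Z]\le e^{C(R^2+A^2)}.$$
With a fine enough mesh, all terms involving $\psi$ in (S9) therefore contribute at most $\delta$. Hence
$$\langle G(w),w^*-w\rangle\ge c\,(\mathbb E_tq+\mathbb E_{-t}q)-C\delta A^2 .$$
By Step 2, some iterate has $\mathbb E_tq+\mathbb E_{-t}q\le C\delta A^2$. For small $\delta_0$, (S8) and Lemma 2(e) give $F'(t)-F'(-t)\ge2ct$ at this iterate.

**Step 4: The ratios.** By (S10), every population ratio in the procedure equals $\mu_v|\mathbb E[W_s\tanh L]|/\mathbb EW_s$, which is at most $\mu_v$. For the iterate of Step 3, use
$$1-\tanh L=1-\tanh Z-r_0\operatorname{sech}^2Z\le(2+4|r_0|)e^{-2Z}.$$
The ratio at $s=t+2$ then falls short of $\mu_v$ by at most
$$2\,\mathbb E_{t+2}[1-\tanh L]\le2\,\frac{m(t)}{m(t+2)}\,\mathbb E_t[2+4|r_0|]\le Ce^{-2F'(t)}.$$
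In the same way, the ratio at $s=-t-2$ falls short by at most $Ce^{2F'(-t)}$. One of these two bounds is at most $Ce^{-2ct}$.

First choose the constant $t/\log(1/\delta)$ so that this is at most $\delta/4$. Then choose $\delta_0$ so that $\delta A^2$ is small enough for all $\delta\le\delta_0$. The returned value is within $\delta/2$ of $\mu_v$. $\square$

### S1.5 Proof of Proposition 3 (Fine Contraction)

I keep the notation of Appendix S1.4, with $s\in\{0,t,-t\}$ and $|\Delta|\le2\delta$. The ratio $t/R\ge1$ is chosen first, and $C_2$ afterward. Let $B$ denote a quantity of the form $e^{Ct}$. For large $C_2$, both $\delta B$ and $\delta A^2$ are as small as needed.

**Step 1: Moments.** Let $j=R+|s|+32$, so that $|s|+j\le A/2$. Convexity of $F$ and Lemma 2(a) give
$$F(s\pm32)-F(s)\le\frac{32}{j}\big(F(s\pm j)-F(s)\big)\le C(R+|s|).$$
Hence
$$\mathbb E_s\cosh^{32}Z\le e^{C(R+|s|)},\qquad\mathbb E_sD^2\le B.\tag{S11}$$

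Let $\mathcal E=\{\cosh^2Z\le\delta^{-1/2}\}$. On this event, $|\psi|\le2\sqrt\delta$. Since $\mathbf 1_{\mathcal E^c}\le\delta^3\cosh^{12}Z$, Cauchy–Schwarz gives
$$\mathbb E_s\big[\mathbf 1_{\mathcal E^c}(1+|D|)\cosh^4Z\big]\le\delta^3B\le\delta^2.\tag{S12}$$

**Step 2: A measure of misfit.** For a small constant $c_2\le1$, define
$$\ell=\hat\mu_vD+\psi,\qquad f=\hat\mu_v\sin D+\psi,\qquad Q=f^2+q\,\mathbf 1\{|D|>c_2\},$$
and put $\mathcal Q=\sum_s\mathbb E_sQ$ and $\Gamma=\max_s\mathbb E_s\cosh^2Z$.

If $|D|\le c_2$, then $|D|\le2K(|f|+|\psi|)$. If $|D|>c_2$, then $q\ge0.4c_2^2$. So at every configuration,
$$\min(|D|,1)\le C\big(\sqrt Q+|\psi|\big).\tag{S13}$$

I claim that on $\mathcal E$,
$$r\ell\ge cQ-C\delta\psi^2,\tag{S14}$$
$$(1+|r|)\big(|D|+\|d\|+|\Delta|\cosh^2Z\big)\le C\big(Q+\sqrt Q+\|d\|+|\Delta|\cosh^2Z\big).\tag{S15}$$

Suppose first that $|D|>c_2$. By (S8), $|\psi|$ is at most half of both $\mu_v|r_0|$ and $\hat\mu_v|D|$. Hence $r\ell\ge q/(4K^2)$. Moreover, each of $1$, $f^2$, $|r_0|$ and $|D|$ is at most $Cq$. Both claims follow.

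Suppose next that $|D|\le c_2$. By (S8), both $|r-f|$ and $|\ell-f|$ are at most $C(|D|+\delta)|D|$.

- If $|f|\ge|\psi|$, then $|D|\le4K|f|$, and this error is at most $|f|/4$ for small $c_2$.
- If $|f|<|\psi|$, then $|D|\le4K|\psi|$, and this error is at most $C\sqrt\delta\,|\psi|$.

In either case $r\ell\ge f^2/4-C\delta\psi^2$, which is (S14). Also $|r|\le C$, so (S15) follows from (S13).

Now let $\vartheta=(w,b)$ and $\vartheta^*=(w^*,\mu_v)$. Apply (S9) to the $w$ coordinates of $G$. For the $b$ coordinate, write $\chi(z)=(e^{2z}-e^{-2z})/4$ and apply (S9) at $s\pm2$ with $g=1$. Up to the factor $m(s)/\hat m(s)\in[1/2,2]$, the contribution of $s$ to $\langle G,\vartheta^*-\vartheta\rangle$ is $\mathbb E_s[r\ell]$ plus an error. That error is at most $C\delta A^2$ times the mean of the left side of (S15).

Off $\mathcal E$, each of $|r\ell|$, $Q$ and the left side of (S15) is at most $C(1+|D|)\cosh^4Z$. Also $\delta\,\mathbb E_s\psi^2\le\delta^3B$. Therefore (S12), (S14) and (S15) give
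$$\langle G,\vartheta^*-\vartheta\rangle\ge c\,\mathcal Q-C\delta A^2\big(\sqrt{\mathcal Q}+\|d\|+|\Delta|\Gamma\big)-C\delta^2.\tag{S16}$$

**Step 3: The misfit controls the parameters.** I show that
$$\|d\|+|\Delta|\big(\Gamma+e^{ct}\big)\le e^{CR}\sqrt{\mathcal Q}.\tag{S17}$$

Let $E_0=\mathbb E_0\min(D^2,1)$. By (S13), (S11) at $s=0$, and Lemma 2(a) and (d),
$$\sqrt{E_0}\le C\sqrt{\mathcal Q}+e^{CR}|\Delta|,\qquad\|d\|\le e^{CR}\big(\sqrt{\mathcal Q}+|\Delta|\big).\tag{S18}$$
If $E_0>c_1$, then $\mathcal Q\ge c$. The left side of (S17) is at most $6K+\delta B\le C$, so (S17) holds.

Suppose that $E_0\le c_1$. By Lemma 2(e), either $\mathbb E_tZ\ge ct$ or $\mathbb E_{-t}Z\le-ct$. Jensen's inequality gives $\Gamma\ge e^{2ct}/4$.

Apply Lemma 2(c) to $f$ with $a=\theta$. The term $\hat\mu_v\sin D$ contributes at most $K\|d\|$, so
$$|\Delta|\,\Big|\mathbb E_s\sum_u\theta_u\operatorname{sech}^2(H_u)\,\partial_u\chi(Z)\Big|\le C\big(\sqrt{\mathcal Q}+\|d\|\big).\tag{S19}$$
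We have
$$\partial_u\chi(Z)=\tfrac12\sinh(2\zeta_u)\cosh\big(2(Z-\zeta_uX_u)\big)=\zeta_uk_u,$$
where $c\cosh^2Z\le k_u\le C\cosh^2Z$. Since $\theta_u\zeta_u=\theta_u^2-\theta_ud_u$, the expectation in (S19) is at least
$$c\sum_u\theta_u^2\,\mathbb E_s\big[e^{-2|L_u|}(e^{2Z}+e^{-2Z})\big]-C\|d\|\Gamma .$$

Furthermore, $\mathbb E_s[e^{-2|L_u|}e^{\pm2Z}]=\gamma_u^{s\pm2}\,\mathbb E_se^{\pm2Z}$. By Lemma 2(b), the first term is therefore at least $c\,\mathbb E_s\cosh^2Z$. Maximize over $s$ and use $|\Delta|\Gamma\le\delta B\le1$. Together with (S18), this gives
$$|\Delta|\Gamma\le C\big(\sqrt{\mathcal Q}+\|d\|\big)\le e^{CR}\big(\sqrt{\mathcal Q}+|\Delta|\big).$$
When $t/R$ is large, $\Gamma\ge2e^{CR}$, and the last term can be absorbed into the left side. With (S18), this proves (S17).

**Step 4: Conclusion.** Substituting (S17) into (S16) gives
$$\langle G,\vartheta^*-\vartheta\rangle\ge c\,\mathcal Q-\delta^2A^4e^{CR}.$$
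By Step 2 of Appendix S1.4, the average of $\sqrt{\mathcal Q}$ over the iterates is at most $\delta A^2e^{CR}$. Then (S17) gives
$$|\bar b-\mu_v|\le\delta\,(80t)^2e^{CR-ct}\le\delta/2,$$
provided that $t/R$ is a large enough constant.

By (S17) and (S18), the averages of $\|d\|$ and $\sqrt{E_0}$ are also at most $\delta A^2e^{CR}$. For the couplings, $|w_u-\theta_u|\le2\|d\|+C\delta$. For the field, $|d_0|\le4K$ and $|d_0|\le|D|+\sqrt n\|d\|$ at every configuration, so
$$|w_0-h_v|=|d_0|\le C\big(\sqrt{E_0}+\sqrt n\,\|d\|\big).$$
Averaging over the iterates and enlarging $C_2$ completes the proof. $\square$

### S1.6 Proof of Theorem 1 (Learning under Unknown Flip Rates)

Take $\delta_0$ from Proposition 2 and $C_2$ from Proposition 3. Apply Proposition 1 at every vertex to obtain $\|\hat\mu-\mu\|_\infty\le\delta_0$.

While $\delta>e^{-C_2R}$, apply Proposition 2 at every vertex and halve $\delta$. This takes $O(R)$ rounds, each with $\log(1/\delta)\le C_2R$. Then apply Proposition 3 in the same way, ending with a round in which $\sqrt n\,e^{C_2R}\delta\le\varepsilon$.

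For large $C_0$, the condition $\Lambda\ge C_0R^2$ meets the requirements of all three propositions. The costs sum to the stated bound, and a union bound over vertices and rounds controls the failure probability. $\square$

### S1.7 Proof of Theorem 2 (Spin Glasses at Any Temperature)

In this proof, constants depend on $\beta$ and $K_0$. I write $\mathbb E_g$ for expectation over the couplings and $\mathbb E$ for expectation over the spins.

**Step 1: The coupling matrix.** With probability $1-O(1/n)$, for every $v$,
$$\|\Theta\|_{\rm op}\le C,\qquad\sum_u\theta_{uv}^2\ge\beta^2/2,\qquad\sum_u\theta_{uv}^4\le C/\bar d,\qquad\max_u\theta_{uv}^2\le6\beta^2(\log n)/\bar d .$$

The first bound follows from Bandeira and van Handel (2016). They show that a symmetric matrix with independent entries $b_{uv}g_{uv}$, for Gaussians or signs $g_{uv}$, has norm at most an absolute constant times
$$\max_v\Big(\sum_ub_{uv}^2\Big)^{1/2}+\max_{u,v}|b_{uv}|\sqrt{\log n}$$
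with probability at least $1-1/n$.

For signs, the other three bounds are immediate, and in fact $\theta_{uv}^2\le\beta^2/\bar d$. For Gaussians, they follow from the lower tail of the $\chi^2$ law, Gaussian concentration of the $\ell_4$ norm, and the Gaussian tail. The $\ell_4$ bound fails at a given vertex with probability at most $e^{-\sqrt{\bar d}/2}\le n^{-2}$.

**Step 2: The local fields.** Fix a set $T$ of vertices. Let $\mathcal H_T$ be the sum of $\theta_{uu'}x_ux_{u'}$ over the edges that meet $T$. Let $P_T$ be the model with these couplings and the fields on $T$ removed.

Under $P_T$, the spins in $T$ are uniform and independent of all other spins, so the removed terms have mean zero. By Jensen's inequality, their exponential has mean at least one. Hence, for every $\Phi\ge0$,
$$\mathbb E\Phi\le e^{K_0|T|}\,\mathbb E_{P_T}\big[\Phi\,e^{\mathcal H_T}\big].$$

Take $\Phi=\exp(\alpha\sum_{u\in T}L_u^2)$ with $\alpha=1/(32\beta^2K_0)$. For fixed $x$, both $\Phi$ and $\mathcal H_T$ depend only on the removed couplings, which are independent of $P_T$. We have $\mathbb E_ge^{2\mathcal H_T}\le e^{C|T|}$.

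The vector $V=(L_u-h_u)_{u\in T}$ satisfies $\mathbb E_ge^{\langle y,V\rangle}\le e^{\beta^2K_0\|y\|^2}$ for every $y$. Integrating over a Gaussian $y$ gives $\mathbb E_ge^{4\alpha\|V\|^2}\le2^{|T|/2}$, and so $\mathbb E_g\Phi^2\le e^{C|T|}$. By Cauchy–Schwarz, $\mathbb E_g\mathbb E\Phi\le e^{C|T|}$.

Markov's inequality now shows that, with probability at least $1-2/n$,
$$\mathbb E\exp\Big(\alpha\sum_{u\in T}L_u^2\Big)\le n^2e^{C|T|}\tag{S20}$$
for every singleton $T$ and every neighborhood $T$.

**Step 3: The assumptions.** For singletons, (S20) gives the first part of Assumption 3 with $R^2=K\log n$, provided that $K$ is large. If $T$ is the neighborhood of $v$, then
$$\bar d\sum_u\theta_{uv}^2|L_u|\le\frac{\bar d^{\,2}}{4\alpha}\sum_u\theta_{uv}^4+\alpha\sum_{u\in T}L_u^2\le C\bar d+\alpha\sum_{u\in T}L_u^2 .$$
Since $\bar d\ge\log n$, (S20) gives the second part of Assumption 3 with $\Lambda=\bar d$. By Jensen's inequality, it then holds for every smaller $\Lambda$.

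Fix such a $K$, large enough also for Assumption 1 and the bounds of Step 1, and set $\Lambda=C_0(K)\,K\log n$. The condition on $\bar d$ ensures that $\Lambda\le\bar d$ and $\max\theta_{uv}^2\le1/\Lambda$. Thus Assumptions 2 and 3 hold on an event that does not involve $\mu$. Theorem 1 applies with $e^{R^2}=n^K$, which gives cost $(n/\varepsilon)^C$. $\square$
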